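# The Closest Precomputed Basis in a Gaussian Matrix Game with Growing Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the opponent in a matrix game gains an action, the linear program for the security strategy gains a constraint, and one may restart from a basis stored in advance. We ask how close a stored basis can be to the new optimal one. All results concern $n\times m$ games with independent standard Gaussian payoffs as $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. With probability tending to one, an action that violates the old solution by a normalized amount $w$ replaces $(c+o(1))(nw)^{2/3}$ active constraints, where $c$ is explicit. The old optimal basis is not the best guess. A slowly growing list of bases, not necessarily feasible, reduces this distance by the factor $2^{-1/6}$ for every $\alpha$, and no list of $\exp(o(n^{2/3}))$ bases achieves a smaller factor. When many, but $o(n)$, actions arrive, the rescaled weight of a played row converges in finite-dimensional distributions to fractional Brownian motion with Hurst index $1/3$.

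## 1 Introduction

A player who has solved a zero-sum game may have to solve it again because the opponent has found a new action. The security strategy is the optimum of a linear program (LP), and the new action is one more constraint. Li and Langbort [1] estimate how often this constraint cuts off the old optimum. To prepare for that case, they store the vertices visited by the shadow vertex method and restart from one of them.

Their method raises the question of what is worth storing. Suppose player 1 may compute without limit before the new action is revealed, and may keep a list of bases. How close to the new optimal basis can the list come? Distance is the number of constraints that must be exchanged, so the answer bounds the number of pivots from below under every pivot rule.

We answer this to first order for Gaussian games whose dimensions are proportional. A new action that cuts off the optimum changes order $n^{2/3}$ active constraints and moves the strategy by order $n^{-1/3}$ (Theorem 7). Part of this move is predictable: the moves caused by two independent actions with equal violations have correlation tending to $1-2^{-1/3}$. A majority vote over simulated actions exploits this and reduces the distance by the factor $2^{-1/6}$. No list of $\exp(o(n^{2/3}))$ bases does asymptotically better (Theorem 9). The same analysis gives the fractional Brownian limit (Theorem 8).

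Earlier work on random matrix games describes the solution of one game. Berg and Engel [2] predicted the value and the distribution of weights by the replica method. Jonasson [3] studied the support size, and Cosson and Massoulié [4] found the order of the value. Zhou [5] proved a joint limit law for the value and support size of square games, together with the limiting distribution of weights. Our Lemma 3 is a statement of this kind and is not claimed as new. These results do not determine how the solutions of neighboring games differ.

The nearest result we know on that question comes from regression. Auddy, Zou, Rahnama Rad and Maleki [6] prove that deleting one observation changes a sublinear part of the elastic net active set. Their bound uses a strongly convex penalty, which an LP lacks. A cubic relation between cost and distance was predicted by Aldous and Percus [7] for near-optimal random matchings and tours, and our exponent $1/3$ is analogous. We know of no earlier determination of the best precomputed basis in a random LP.

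Our main tool compares the joint law of several optimal solutions with a product measure. It is a smoothed form of the Kac–Rice method [8], accurate enough to count the vanishing fraction of constraints on which the solutions disagree.

Section 2 sets up the model. Section 3 proves the density bound, and Section 4 applies it to games that share most of their columns. Section 5 describes how the security strategy moves, and Section 6 finds the closest precomputed basis. Section 7 evaluates the constants for square games, and Section 8 concludes.

## 2 Gaussian Matrix Games with Growing Action Set on One Side

We write $|\cdot|$ for cardinality and for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the operator norm. The variable $Z$ is standard normal with density $\varphi$. The density of $N(0,A)$ is $\varphi_A$, and $|u|_A^2=u^TA^{-1}u$. The orthogonal projection onto the column space of $X$ is $\Pi_X$. Positive constants $c,C$ may change from line to line.

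Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, let $G(m)=[g_1\cdots g_m]$, and let $m/n\to\alpha\in(0,\infty)$. Player 1's security strategy $\bar x(m)$ solves

$$V=\max\{\ell:\ G(m)^T\bar x\ge \ell\mathbf 1,\ \mathbf 1^T\bar x=1,\ \bar x\ge0\}.\tag{1}$$

We identify column $j$ with the constraint $g_j^T\bar x\ge\ell$, and row $i$ with $\bar x_i\ge0$. The letter $\iota$ denotes a constraint of either kind.

Almost surely both security strategies are unique, their supports $I,J$ have the same size, and only rows in $I$ and columns in $J$ attain $V$ against the opposing strategy [4, Proposition 2.1]. The active constraint set $\Omega(m)$ therefore has $n$ elements: the columns in $J$ and the rows outside $I$.

A *basis* is any set of $n$ constraints other than the set of all rows. Almost surely each basis determines a unique point, which need not be feasible. A pivot exchanges one constraint, so passing from $\Omega$ to $\Omega'$ takes at least $d(\Omega,\Omega')=\frac12|\Omega\triangle\Omega'|$ pivots.

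The squared violation of $t$ new actions is

$$W=\sum_{j=m+1}^{m+t}\left(\frac{(V-g_j^T\bar x(m))^+}{|\bar x(m)|}\right)^2.\tag{2}$$

The solution changes exactly when $W>0$. For $t=1$ we put $w=\sqrt W$.

Let $\psi_r(u)=\mathbb E[(u+Z)^r;\,u+Z>0]$, and define $a_*,b_*$ by

$$\psi_0(b_*)=\alpha\psi_0(a_*),\qquad \psi_2(a_*)\psi_2(b_*)=\psi_0(a_*)\psi_0(b_*).\tag{3}$$

The ratio $\psi_2/\psi_0$ increases strictly from $0$ to $\infty$. The second equation thus makes $b_*$ a decreasing bijective function of $a_*$, and (3) has exactly one solution. Put

$$\kappa=\sqrt{\frac{\psi_2(b_*)}{\psi_0(b_*)}},\quad c_1=\sqrt{\tfrac2\pi}\,\kappa\varphi(b_*),\quad c_2=\sqrt{\tfrac2\pi}\,\alpha\varphi(a_*),\quad c_*=c_1+c_2,\quad c_3=\sqrt{\tfrac2\pi}\,\frac{\kappa\psi_0(b_*)}{\psi_1(b_*)}.\tag{4}$$

In the proofs $G=G(M)$, and we consider games on deterministic column sets $T\subseteq[M]$ with $|T|/n,\ M/n\to\alpha$. For such a game, $x\in\mathbb R^n$ and $y\in\mathbb R^M$ are the security strategies scaled to Euclidean norm one, with $y=0$ outside $T$. Set $k=|I|=|J|$ and

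$$a=V|x|_1,\quad b=-V|y|_1,\quad r=-b\mathbf 1-Gy,\quad s=G^Tx-a\mathbf 1,\quad z=(x-r,\ y-s).\tag{5}$$

The slack $r$ is nonnegative and vanishes on $I$. The slack $s$ is nonnegative on $T$ and vanishes on $J$. Hence $z$ determines $x,y,r,s$.

## 3 A Density Bound for Security Strategies

### 3.1 Distance from degeneracy

**Lemma 1.** *With probability tending to one, every coordinate of $z$ has modulus at least $n^{-10}$.*

*Proof.* A row or column outside the support can be deleted without changing the solution, and it is independent of the solution of the smaller game. The probability that it is outside the support with slack of modulus below $n^{-10}$ is therefore at most $n^{-10}$.

Next consider the event that $0<\bar x_1<n^{-10}$ and $\bar x_2,\bar x_3\ge n^{-3}$. Rotate the first three rows about the axis $(1,1,1)$ by a uniform angle, which preserves the law of $G$. Whenever these rows are all in $I$, the strategy is also the unique optimum of (1) with their sign constraints deleted, and that optimum rotates with the rows. If the event occurs at some angle, the first coordinate of this optimum is a sinusoid of amplitude at least $n^{-3}/2$. So the event has probability $O(n^{-7/2})$, and we may sum over triples of rows.

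If fewer than two weights reach $n^{-3}$, then $V\le\max_i\min_{j\in T}G_{ij}+o(1)<-1$ with high probability. This is excluded because the uniform strategy secures $-o(1)$. Finally $x\ge\bar x$, and the same argument applied to $-G^T$ handles $y$. ∎

### 3.2 The joint density

Fix $q=L+1$ games with column sets $T_0,\dots,T_L$, indexed by $l$. Let $X=[x^0\cdots x^L]$, $Y=[y^0\cdots y^L]$ and $z=(z^0,\dots,z^L)$. Define

$$\Psi=\frac{\prod_l k_l!\ \exp\left(-\frac12\left(|G\Pi_Y|^2+|\Pi_XG|^2-|\Pi_XG\Pi_Y|^2\right)\right)}{(2\pi)^{q(n+M)/2}\det(Y^TY)^{n/2}\det(X^TX)^{M/2}}.\tag{6}$$

Up to a polynomial factor, $\Psi$ acts as an upper bound for a density of $z$.

**Lemma 2.** *Fix $C_0>10$. Let $\tau=\tau(G)$ be a vector of at most $C_0$ parameters. Let $\mathcal B$ be an event on which $\|G\|\le n$, $|\tau|\le n^{C_0}$, the conclusion of Lemma 1 holds for every game, and the eigenvalues of $X^TX$ and $Y^TY$ are at least $n^{-C_0}$. Let $F\ge0$ be a deterministic measurable function such that, on $\mathcal B$,*

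$$\Psi\le F(\tilde\tau,\tilde z)\quad\text{whenever}\quad|\tilde\tau-\tau|,\ |\tilde z-z|\le n^{-C_0}.$$

*Then $\mathbb P(\mathcal B)\le n^C\sup_{\tilde\tau}\int F(\tilde\tau,\tilde z)\,d\tilde z$ for large $n$, with $C=C(C_0,L,\alpha)$.*

*Proof.* Let $\sigma=n^{-C_1}$ with $C_1$ large. After splitting $\mathcal B$ into polynomially many events, we may assume that $\tau,a^l,b^l$ are within $\sigma/n^2$ of deterministic values $\tilde\tau,\tilde a^l,\tilde b^l$.

Given $G$, perturb each solution independently. Write $K=G_{IJ}$ and $\Delta(K)=\det(K^TK+n^{-2}\mathrm{Id})$. Add to $y_J$ a vector $\delta y$ with law $N(0,\sigma^2(K^TK+n^{-2}\mathrm{Id})^{-1})$. Outside $I$, add to $r$ the vector $\delta r=-G\delta y+N(0,\sigma^2\mathrm{Id})$. The pair $(\delta y,\delta r)$ has density at most

$$\Delta(K)^{1/2}\varphi_{\sigma^2\mathrm{Id}}(G\delta y+\delta r).$$

Perturb $(x,s)$ in the same way, with $-G^T$ in place of $G$.

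With conditional probability at least $1/2$, the resulting point $\tilde z$ is within $\sigma n^4$ of $z$, and all residuals $G\delta y+\delta r$ and $\delta s-G^T\delta x$ have norm at most $\sigma n$. Then $\tilde z$ has the signs of $z$. It therefore determines the supports and the matrices $\tilde X,\tilde Y,U,U'$ with respective columns $\tilde x^l$, $\tilde y^l$, $-\tilde b^l\mathbf 1-\tilde r^l$, $\tilde a^l\mathbf 1+\tilde s^l$. The residuals differ from the columns of $G\tilde Y-U$ and $U'-G^T\tilde X$ by $O(\sigma n^{-3/2})$, which changes their densities by a bounded factor. Hence

$$\mathbb P(\mathcal B)\le C\int\mathbb E\Big[1_{\|G\|\le n}\prod_l\Delta(G_{I_lJ_l})\ \varphi_{\sigma^2\mathrm{Id}}(G\tilde Y-U)\,\varphi_{\sigma^2\mathrm{Id}}(G^T\tilde X-U')\Big]d\tilde z,\tag{7}$$

where $\tilde z$ ranges over points within $\sigma n^4$ of a value taken by $z$ on $\mathcal B$.

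Fix such a point. Let $G'$ be obtained from $G$ by keeping $\Pi_{\tilde X}^\perp G\Pi_{\tilde Y}^\perp$ and resampling the orthogonal component. Then $G'$ is standard Gaussian and independent of $(G\tilde Y,G^T\tilde X)$, and $G-G'$ has rank at most $2q$. Interlacing of singular values gives $\Delta(G_{IJ})\le(n^4+1)^{2q}\Delta(G'_{IJ})$ when $\|G\|\le n$.

A squared Gaussian determinant of order at most $k$ is a product of independent chi-squared variables, and its $L^q$ norm is at most $(k+2q)!$. Expanding $\Delta$ in squared minors bounds the $L^q$ norm of $\Delta(G'_{IJ})$ by

$$(k+2q)!\sum_i\binom ki^2n^{-2i}\le e\,(k+2q)!.$$

By Hölder's inequality, the determinants in (7) contribute at most $n^C\prod_lk_l!$.

The remaining expectation is the density at $(U,U')$ of $(G\tilde Y,G^T\tilde X)$ plus independent noise of variance $\sigma^2$ in each entry. The first component is independent of the projection of the second by $\Pi_{\tilde Y}^\perp$. The other $q^2$ coordinates have conditional density at most $(2\pi\sigma^2)^{-q^2/2}$. With $\Sigma_X=\tilde X^T\tilde X+\sigma^2\mathrm{Id}$, and $\Sigma_Y$ defined likewise, the density is thus at most

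$$\sigma^{-q^2}\,\frac{\exp\left(-\frac12\operatorname{tr}(\Sigma_Y^{-1}U^TU)-\frac12\operatorname{tr}(\Sigma_X^{-1}U'^T\Pi_{\tilde Y}^\perp U')\right)}{(2\pi)^{q(n+M)/2}\det(\Sigma_Y)^{n/2}\det(\Sigma_X)^{(M-q)/2}}.$$

Choose $G_0\in\mathcal B$ whose solution is within $\sigma n^4$ of $\tilde z$. The logarithm of the fraction has polynomially bounded derivatives, with an exponent independent of $C_1$. At the cost of a bounded factor, we may therefore evaluate the fraction at $\sigma=0$ and at the exact values $X,Y,G_0Y,G_0^TX$. Since $\det X^TX\le1$, the result is at most $\Psi(G_0)\big/\prod_l k_l!$. The integrand in (7) is thus at most $n^CF(\tilde\tau,\tilde z)$. ∎

In each application we bound $\Psi$ by an explicit function of $(\tau,z)$ whose logarithm has polynomially bounded derivatives near the values that occur on $\mathcal B$. For large $C_0$, it changes by a factor at most $2$ in the neighborhood in Lemma 2. Likewise, a deviation of size $\delta$ in any of our normalized statistics persists there with size $\delta/2$. We take $F$ to be twice the function, restricted to these neighborhoods, without further comment.

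### 3.3 A single game

Let $\theta=x^TGy$, and define $\lambda,\mu>0$ by $\lambda\mu=k$ and $\mu-\lambda=\theta$. Put $p_i=\lambda x_i-r_i$ for rows and $p_j=\mu y_j-s_j$ for columns.

**Lemma 3.** *In probability,*

$$a\to a_*,\quad b\to b_*,\quad \frac kn\to\psi_0(b_*),\quad \frac\lambda{\sqrt k}\to\kappa,\quad \frac{\lambda|x|_1}n\to\psi_1(b_*),\quad \frac{\mu|y|_1}{|T|}\to\psi_1(a_*).$$

*The empirical laws of $(p_i)$ and $(p_j)_{j\in T}$ tend to $N(b_*,1)$ and $N(a_*,1)$. With probability tending to one, $|x|_1^2$ and $|y|_1^2$ lie in $[cn,\,k-cn]$.*

*Proof.* By (5),

$$\sum_i(p_i-b)^2+\sum_j(p_j-a)^2=|\lambda x+Gy|^2+|\mu y-G^Tx|^2=|Gy|^2+|G^Tx|^2-\theta^2+2k.$$

Stirling's formula bounds the quantity (6) for this one game by

$$\Psi_0\le C\sqrt n\,(\lambda\mu)^k\prod_i\varphi(p_i-b)\prod_j\varphi(p_j-a).\tag{8}$$

Here $(\lambda\mu)^k$ is the Jacobian of $z\mapsto p$.

For the rest of the proof we may take $T=[M]$. Apply Lemma 2 with $\tau=(a,b,\lambda,\mu)$. Under the product law in (8), Gaussian concentration and the Dvoretzky–Kiefer–Wolfowitz inequality give exponentially small deviation probabilities, uniformly in $a,b$. Consequently the empirical law of $p_i-b$ tends to $N(0,1)$, and

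$$k/n-\psi_0(b),\qquad \lambda/\sqrt n-\sqrt{\psi_2(b)},\qquad \lambda|x|_1/n-\psi_1(b)$$

tend to zero. The same holds for columns with $M,a,\mu,y$.

Since $ab\le0$, we get $k\ge cn$. Thus $a,b$ are bounded below and $\lambda,\mu\ge c\sqrt n$. Now $\lambda\mu=k$ bounds $\lambda/\sqrt n$ and $\mu/\sqrt n$, and hence $a$ and $b$, from above. Every limit point of $(a,b)$ solves (3). The last assertion follows from the strict inequality $\psi_1^2<\psi_0\psi_2$. ∎

## 4 Games That Share Most of Their Columns

Fix $L\ge1$, and let $T_0,\dots,T_L$ have union $[M]$. Columns missing from some $T_l$ are *special*, and we assume that their number $t$ is $o(n)$. All other constraints are *common*. Quantities without an index refer to game $0$. Define

$$\varepsilon=|x^1-x^0|,\qquad \eta=|y^1-y^0|,\qquad h=\max(\varepsilon,\eta),$$

$$D=\varepsilon^{-1}\Pi_x^\perp[x^1\cdots x^L],\qquad E=\eta^{-1}\Pi_y^\perp[y^1\cdots y^L],\qquad A=D^TD,\qquad B=E^TE.$$

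Let $u_i$ and $u_j$ be the rows of $\sqrt kD$ and $\sqrt kE$. Give each constraint a vector $P_\iota\in\mathbb R^{L+1}$ of *fields* and a vector $\xi_\iota\in\mathbb R^L$ of increments:

$$P_i^l=\frac{\sqrt k\,x_i^l}\varepsilon-\frac{r_i^l}\eta,\qquad P_j^l=\frac{\sqrt k\,y_j^l}\eta-\frac{s_j^l}\varepsilon,\qquad \xi_\iota^l=P_\iota^l-P_\iota^0.\tag{9}$$

A row or column is *played* if it lies in the support in every game. It is *idle* if all its fields are negative, and *exceptional* otherwise. Put

$$S=\sum_{\rm exc}(1+|\xi_\iota|^2),\qquad W_{ll'}=\sum_{j\in T_{l'}\setminus T_l}\big((-s_j^l)^+\big)^2+\sum_{j\in T_l\setminus T_{l'}}\big((-s_j^{l'})^+\big)^2.$$

**Assumption 4.** *A deterministic sequence $\Lambda_n\ge t+\log n$ and events $\mathcal R$ are given. Uniformly on $\mathcal R$:*

- *(a) $\|G\|=O(\sqrt n)$, and every game satisfies the conclusions of Lemmas 1 and 3;*
- *(b) $h=o(1)$, and only $o(n)$ constraints are exceptional;*
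- *(c) $\Lambda_n=o(n^{2/3}W_{01}^{1/3})$;*
- *(d) the eigenvalues of $A$ lie in $[c,C]$, and $B=A+o(1)$.*

Parts (a)–(c) imply $\varepsilon,\eta\ge n^{-12}$. Indeed, a played column gives $|a^1-a^0|\le\|G\|\varepsilon$, and a violated column then gives $n^{-10}\le2\|G\|\varepsilon$. Also, $J_0\cup J_1$ must leave $T_0\cap T_1$, since otherwise uniqueness would force $x^0=x^1$. Hence $\eta\ge n^{-10}$. When $L=1$, part (d) is automatic, because $A=1-\varepsilon^2/4$ and $B=1-\eta^2/4$.

Call a sequence of events *negligible* if, for every fixed $C$, their probabilities are eventually below $e^{-C\Lambda_n}$.

**Theorem 5.** *Under Assumption 4, each statement below holds on $\mathcal R$ outside a negligible event.*

*(i) Fix $\chi:\mathbb R^{L+1}\to\mathbb R$ that vanishes on the positive and negative orthants and is a polynomial of degree at most two on each other orthant. With $\langle\chi\rangle_\pm=\int_{\pm P^0>0}\chi(P)\varphi_A(\xi)\,dP$,*

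$$\sum_i\chi(P_i)=n\varphi(b_*)\big(\kappa\varepsilon\langle\chi\rangle_++\eta\langle\chi\rangle_-\big)+o(nh),$$

$$\sum_{j\ \rm common}\chi(P_j)=n\alpha\varphi(a_*)\big(\kappa^{-1}\eta\langle\chi\rangle_++\varepsilon\langle\chi\rangle_-\big)+o(nh).$$

*(ii) We have $S=O(nh)$ and $t=o(nh)$, and special columns contribute $o(nh)$ to $S$.*

*(iii) Let $N$ have law $N(0,A)$, independently of $Z$. For fixed bounded Lipschitz $\chi$,*

$$\frac1k\sum_{i\in I}\chi(p_i,u_i)=\mathbb E[\chi(b_*+Z,N)\mid b_*+Z>0]+o(1).$$

*Proof.* **Step 1: deterministic estimates.** Put $\omega_l=x^Tx^l$ and $\omega_l'=y^Ty^l$. Both are $1-O(h^2)$. By (5), the rows of $GE$ are $\beta+v_i$ and the rows of $-G^TD$ are $\beta'+v_j$, where

$$\beta_l=\frac{\omega_l'b-b^l}\eta,\quad v_i^l=\frac{\omega_l'r_i-r_i^l}\eta,\qquad \beta_l'=\frac{\omega_la-a^l}\varepsilon,\quad v_j^l=\frac{\omega_ls_j-s_j^l}\varepsilon.$$

On played constraints $v_\iota=0$, and on idle constraints $u_\iota=0$. At least $cn$ rows and $cn$ columns are played. So $\|G\|=O(\sqrt n)$ gives $\beta,\beta'=O(1)$ and $S=O(n)$.

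Evaluating $(x^{l'})^TGy^l$ in two ways yields

$$(r^l)^Tx^{l'}+(s^{l'})^Ty^l=(V_l-V_{l'})\,|x^{l'}|_1|y^l|_1.\tag{10}$$

Let $H_{ll'}$ be the left side multiplied by $\sqrt k/(\varepsilon\eta)$. It is the sum of $-P_\iota^lP_\iota^{l'}$ over $I_{l'}\setminus I_l$ and $J_l\setminus J_{l'}$. Since $-PP'\le(P-P')^2/4$, we have $H_{ll'}\le CS$. The right side of (10) shows that $H_{l'l}=-(1+O(h))H_{ll'}$. Both are therefore $O(S)$, and adding them gives

$$\sum_{\iota\in\Omega_l\triangle\Omega_{l'}}P_\iota^lP_\iota^{l'}=O(hS).\tag{11}$$

Every exceptional constraint lies in one of these symmetric differences or has fields of both signs. Using $P^2\le(P-P')^2+2PP'$ and (11), we obtain

$$\sum_{\rm exc}|P_\iota|^2=O(S).\tag{12}$$

In particular $W_{01}/\varepsilon^2=O(S)$, so $S+nh\ge cn^{2/3}W_{01}^{1/3}$. Thus $\Lambda_n=o(S+nh)$.

**Step 2: comparison with a product measure.** Let $\tau$ consist of $a,b,\lambda,\mu,k,\varepsilon,\eta,A,B,\beta,\beta',\omega,\omega'$. For fixed $\tau$, the vectors $u_\iota,v_\iota,\xi_\iota$ are functions of $P_\iota$. Let $f_\iota$ be the density of $P_\iota^0$ when $p_i$ has law $N(b,1)$ and $p_j$ has law $N(a,1)$. Let $\nu$ be the product measure whose factor for $\iota$ has density $f_\iota(P^0)$ times the following kernel.

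| | played | idle | exceptional |
|---|---|---|---|
| row | $\varphi_A(u)$ | $\varphi_B(\beta+v)$ | $\varphi_A(\xi)$ |
| column | $\varphi_B(u)$ | $\varphi_A(\beta'+v)$ | $\varphi_A(\xi)$ |

Put $\hat D=DA^{-1/2}$ and $\hat E=EB^{-1/2}$. Let $U$ be $G\hat E$ with its idle rows set to zero, and let $U'$ be obtained from $-G^T\hat D$ in the same way. Define

$$R=|U|^2-|x^TU|^2-\tfrac12|\hat D^TU|^2,\qquad R'=|U'|^2-|y^TU'|^2-\tfrac12|\hat E^TU'|^2.$$

The matrices $[x\ \hat D]$ and $[y\ \hat E]$ have orthonormal columns and vanish on idle constraints. The quadratic expression in (6) therefore equals its value for game $0$ alone, plus

$$\sum_{i\ \rm idle}|\beta+v_i|_B^2+\sum_{j\ \rm idle}|\beta'+v_j|_A^2+R+R'.$$

For the other factors of (6), note that $\det X^TX=\varepsilon^{2L}\det A$ and $\det Y^TY=\eta^{2L}\det B$. The Jacobian of $z^l\mapsto P^l$ is $k^{k_l}\eta^{-n}\varepsilon^{-M}$. Moreover,

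$$k_l!\,k^{-k_l}\le C\sqrt n\,e^{-k+(k_l-k)^2/k}=C\sqrt n\,e^{-k+o(S)},\qquad 2kL=\sum_i|u_i|_A^2+\sum_j|u_j|_B^2.$$

The numbers of played rows and played columns differ by at most $S$. Distributing the powers of $\det A$ and $\det B$ as in the table thus costs $(\det A/\det B)^{O(S)}=e^{o(S)}$. By (12), exchanging $|\cdot|_A$ and $|\cdot|_B$ on exceptional constraints also costs $e^{o(S)}$. Let $\Psi_P$ be $\Psi$ divided by the Jacobian of $z\mapsto P$. Together with (8), these facts give

$$\Psi_P\le n^Ce^{o(S)}\,\nu(P)\exp\Big(\tfrac12\sum_{\rm exc}\big(|\xi_\iota|_A^2-|u_\iota|_A^2\big)-\tfrac12(R+R')\Big).\tag{13}$$

On non-idle rows write $U=\mathbf 1\hat\beta^T+\hat v$, where $\hat\beta=B^{-1/2}\beta$ and $\hat v$ is supported on exceptional rows. By (12) and Assumption 4(b),

$$|\mathbf 1^T\hat v|^2=o(nS),\qquad |x^T\hat v|^2=o(S),\qquad |\hat D^T\hat v|=O(S/\sqrt n).$$

We also have $R\ge\frac12(|U|^2-|x^TU|^2)$ for every matrix $U$. So, by the last assertion of Lemma 3, the coefficient of $|\hat\beta|^2$ is at least $cn$ both in this lower bound and in $R$ itself. Expand each of the two, absorb the terms linear in $\hat\beta$, and do the same for columns. This gives

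$$R+R'\ge\tfrac12\sum_{\rm exc}|v_\iota|_A^2-o(S),\tag{14}$$

$$R+R'\ge\sum_{\rm exc}|v_\iota|_A^2+cn(|\beta|^2+|\beta'|^2)-o(S)-CS^2/n.\tag{15}$$

In sums over exceptional constraints we may replace $\omega_l,\omega_l'$ by $1$ at cost $o(S)$, after which $\xi_\iota=u_\iota+v_\iota$. Denote the left side of (11) by $\Gamma_{ll'}$. The $(l,l')$ entry of $\sum_{\rm exc}(u_\iota v_\iota^T+v_\iota u_\iota^T)$ is then $\Gamma_{ll'}-\Gamma_{l0}-\Gamma_{0l'}=O(hS)$. Hence

$$\sum_{\rm exc}\big(|\xi_\iota|_A^2-|u_\iota|_A^2-|v_\iota|_A^2\big)=o(S).$$

Combining this with (13) and (15) gives

$$\Psi_P\le n^C\exp\big(o(S)+CS^2/n-cn(|\beta|^2+|\beta'|^2)\big)\,\nu(P).\tag{16}$$

**Step 3: large values of $S$.** By (13) and (14), $\Psi_P\le e^{o(n)-cS}\nu'(P)$, where $\nu'$ is $\nu$ with the exceptional kernel replaced by $e^{-c|\xi|^2}$.

A common exceptional constraint has $|P^0|\le|\xi|$. Given $P^0$, the kernel of a common constraint therefore has mass $1+O(e^{-c(P^0)^2})$. Since $f_\iota\le Ch$, each common factor has mass $1+O(h)$. Each special factor has bounded mass, so $\nu'$ has mass at most $e^{o(n)}$.

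By Lemma 2, the event $\mathcal R\cap\{S>\delta n\}$ has exponentially small probability for each $\delta>0$. It is negligible, because $\Lambda_n=o(n)$. On the rest of $\mathcal R$, with $\delta$ small, (16) and $\Lambda_n=o(S+nh)$ give

$$\Psi_P\le e^{-C'\Lambda_n}\exp\big(\delta'(S+nh)-cn(|\beta|^2+|\beta'|^2)\big)\,\nu(P)\tag{17}$$

for any prescribed constants $\delta'>0$ and $C'$, and all large $n$.

**Step 4: deviations under the product measure.** Consider the set where one of the asserted estimates fails by a fixed normalized amount $\delta$. We show that, for small enough $\delta'$, the exponential in (17) has $\nu$-integral at most $C^t$ over this set. Lemma 2 then makes the failure negligible, and we may let $\delta\to0$ slowly.

As in Step 3, $\int e^{\delta'S}d\nu\le C^te^{O(nh)}$. This settles the case $|\beta|+|\beta'|>h^{1/4}$, so assume $\beta,\beta'=o(1)$.

For a row and bounded $P^0$, the density $f_i(P^0)$ equals $\varphi(b_*)\kappa\varepsilon+o(h)$ when $P^0>0$, and $\varphi(b_*)\eta+o(h)$ when $P^0<0$. In that range all three kernels approach $\varphi_A(\xi)$. Let $\chi_0$ vanish on the positive and negative orthants and satisfy $|\chi_0|\le c(1+|\xi|^2)$ with $c$ small. Dominated convergence, with the Gaussian bound of Step 3, gives

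$$\int e^{\chi_0}d\nu_i=1+\varphi(b_*)\big(\kappa\varepsilon\langle e^{\chi_0}-1\rangle_++\eta\langle e^{\chi_0}-1\rangle_-\big)+o(h).\tag{18}$$

For a common column, replace $b_*,\kappa\varepsilon,\eta$ by $a_*,\eta/\kappa,\varepsilon$.

Use (18) in Chernoff's bound with a small parameter $\rho>0$. A deviation of $\delta nh$ in (i) contributes at most

$$C^t\exp\big(nh\,(-\rho\delta+O(\rho^2)+O(\delta')+o(1))\big).$$

Choosing $\rho$ and then $\delta'$ proves (i). The same bound applies to the event that $\sum|\xi_j|^2>\delta nh$ over exceptional special columns, because their factors have bounded exponential moments. With (i), this gives $S=O(nh)+t$. Since $t=o(S+nh)$, statement (ii) follows.

For (iii), consider a row factor weighted by its share of $e^{\delta'S}$. Up to $O(h)$ in total variation, $p_i$ has law $N(b,1)$ and, given $p_i>0$, the vector $u_i$ has law $N(0,A)$ independently of $p_i$. Chernoff's bound gives $C^te^{-cn}$. ∎

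Since $\sum_iu_iu_i^T=kA$, part (iii) shows that rows outside $I$ contribute $o(n)$ to $\sum_i|u_i|^2$, and that $\mathbf 1^TD=o(\sqrt n)$. Let $D_l$ be column $l$ of $D$. Normalizing $x^l=\omega_lx+\varepsilon D_l$ gives

$$\bar x^l-\bar x^0=\frac{\varepsilon}{|x|_1}\big(D_l+o(1)\big),\tag{19}$$

with the error measured in Euclidean norm.

## 5 Player 1's Changing Security Strategy

Theorem 5 leaves $\varepsilon$ and $\eta$ undetermined. The equality of the two support sizes fixes their ratio, and identity (11) fixes their size.

**Lemma 6.** *Let $L=1$ and let Assumption 4 hold. On $\mathcal R$, outside a negligible event,*

$$\varepsilon\sim\Big(\frac{3W_{01}}{c_*n}\Big)^{1/3},\quad \eta\sim\kappa\varepsilon,\quad |I_0\triangle I_1|\sim c_1n\varepsilon,\quad |J_0\triangle J_1|\sim c_2n\varepsilon,\quad |\bar x^1-\bar x^0|_1\sim c_3\varepsilon.$$

*Proof.* Over either quadrant with $P^0P^1<0$,

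$$\iint\varphi(P^1-P^0)=\frac1{\sqrt{2\pi}},\qquad \iint|P^0P^1|\,\varphi(P^1-P^0)=\frac1{3\sqrt{2\pi}}.$$

Parts (i) and (ii) of Theorem 5 give

$$|I_1|-|I_0|=\frac{n\varphi(b_*)}{\sqrt{2\pi}}(\eta-\kappa\varepsilon)+o(nh),\qquad |J_1|-|J_0|=-\frac{n\alpha\varphi(a_*)}{\kappa\sqrt{2\pi}}(\eta-\kappa\varepsilon)+o(nh).$$

The left sides are equal, so $\eta\sim\kappa\varepsilon$. The two counts follow from (i).

By (i) again, common constraints contribute $-c_*n\varepsilon/3+o(n\varepsilon)$ to (11). A column $j\in T_1\setminus T_0$ contributes $P_j^0(P_j^1)^+$. This differs from $((P_j^0)^+)^2$ by at most $|P_j^0||\xi_j|$, and both vanish unless $j$ is exceptional. Columns of $T_0\setminus T_1$ are symmetric. By (12), (ii) and the Cauchy–Schwarz inequality, special columns contribute $W_{01}/\varepsilon^2+o(n\varepsilon)$. Therefore $W_{01}\sim c_*n\varepsilon^3/3$.

Finally, (iii) gives $|D_1|_1\sim\sqrt{2k/\pi}$. Now use (19) and Lemma 3. ∎

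**Theorem 7.** *In the model of Section 2, add $t$ actions, where $1\le t=o(n)$. With probability tending to one, either $W=0$ and the solution is unchanged, or the relations of Lemma 6 hold for $G(m)$ and $G(m+t)$ with $W_{01}=W$. In the latter case,*

$$d\big(\Omega(m),\Omega(m+t)\big)\sim\tfrac12\big(3c_*^2\,Wn^2\big)^{1/3},\qquad |\bar x(m+t)-\bar x(m)|_1\sim c_3\Big(\frac{3W}{c_*n}\Big)^{1/3}.$$

*For $t=1$, the violation $w$ converges in law to $(a_*+Z)^+$. For $t\to\infty$, we have $W/t\to\psi_2(a_*)$ in probability.*

*Proof.* Given $G(m)$, the variable $W$ is a sum of $t$ independent copies of $((a+Z)^+)^2$. This proves the last two claims. It also shows that $W=o(n)$ in probability and that $\mathbb P(0<W<t^2/n)\to0$. On $\{W\ge t^2/n\}$, Assumption 4(c) holds with $\Lambda_n=t+\log n$. Part (a) holds with high probability, so it remains to prove (b) in probability.

By (10) and Lemma 3,

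$$(r^0)^Tx^1+(s^1)^Ty^0=-(1+o(1))\big((r^1)^Tx^0+(s^0)^Ty^1\big).$$

The only negative terms in these inner products come from new columns, and their sum is at least $-\sqrt W$. Hence the sum of $|p_\iota^0p_\iota^1|$ over common constraints in $\Omega_0\triangle\Omega_1$ is $O(\sqrt{nW})=o(n)$. The limiting empirical laws in Lemma 3 have no atom at zero. So only $o(n)$ constraints are exceptional.

To bound $h$ we use the exchangeability argument behind the sampling lemma [9]. Add one more independent column $g$ to both games. It enters the support of game $l$ exactly when $g^Tx^l<a^l$. The previous paragraph applies to the enlarged games, whose $m+1$ common columns are exchangeable. Thus the probability that exactly one of the two inequalities holds tends to zero.

Given the original games, $(g^Tx^0,g^Tx^1)$ is a standard Gaussian pair with correlation $1-\varepsilon^2/2$. Since $a^0,a^1\to a_*$, this forces $\varepsilon\to0$ in probability. Adding a row gives $\eta\to0$ in the same way. ∎

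Distances that grow as the cube root of the number of new actions determine the limiting process. Let $\mathsf B$ be the centered Gaussian process with $\mathsf B(0)=0$ and $\mathbb E(\mathsf B(\vartheta)-\mathsf B(\vartheta'))^2=|\vartheta-\vartheta'|^{2/3}$. This is fractional Brownian motion with Hurst index $1/3$.

**Theorem 8.** *In the model of Section 2, let $t\to\infty$ with $t=o(n)$. Conditionally on $\bar x_1(m)>0$, the process*

$$n\,(n/t)^{1/3}\big(\bar x_1(m+\lfloor\vartheta t\rfloor)-\bar x_1(m)\big),\qquad \vartheta\ge0,$$

*converges in finite-dimensional distributions to*

$$\frac{\kappa}{\psi_1(b_*)}\Big(\frac{3\psi_2(a_*)}{c_*}\Big)^{1/3}\,\mathsf B(\vartheta).$$

*Proof.* Fix $0=\vartheta_0<\dots<\vartheta_L$ and let $T_l=[m+\lfloor\vartheta_lt\rfloor]$. Theorem 7, applied to each pair, gives

$$|x^l-x^{l'}|\sim\kappa^{-1}|y^l-y^{l'}|\sim\Big(\frac{3\psi_2(a_*)\,t\,|\vartheta_l-\vartheta_{l'}|}{c_*n}\Big)^{1/3}.$$

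By polarization, $A$ and $B$ both tend to the covariance matrix of $(\vartheta_1^{-1/3}\mathsf B(\vartheta_l))_{l\ge1}$, which is positive definite. Assumption 4 thus holds with high probability, with $\Lambda_n=\vartheta_Lt+\log n$.

Now apply Theorem 5(iii) and (19), noting that $n/(\sqrt k|x|_1)\to\kappa/\psi_1(b_*)$. The empirical law over $i\in I$ of the rescaled increments converges in probability to the stated limit. Exchangeability of the rows finishes the proof. ∎

## 6 The Closest Precomputed Basis

A *precomputed list* $\mathcal C$ is a set of bases that depends only on $G(m)$ and on independent randomness. Its members may contain the index $m+1$. Write

$$d_{\rm old}=d\big(\Omega(m),\Omega(m+1)\big),\qquad d_{\mathcal C}=\min_{\Omega\in\mathcal C}d\big(\Omega,\Omega(m+1)\big).$$

**Theorem 9.** *Consider the model of Section 2 with one new action, and a deterministic sequence $N_n\ge1$.*

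*(a) Suppose $\log N_n=o(n^{2/3})$. For all precomputed lists of size at most $N_n$ and every $\delta>0$,*

$$\mathbb P\big(d_{\mathcal C}\ge(2^{-1/6}-\delta)\,d_{\rm old}\big)\to1.$$

*(b) Suppose $N_n\to\infty$. There are precomputed lists of at most $N_n$ bases, not necessarily feasible, such that for every $\delta>0$,*

$$\mathbb P\big(d_{\mathcal C}\le(2^{-1/6}+\delta)\,d_{\rm old}\big)\to1.$$

*Proof.* Fix $w_0>0$, a large even $L$, and then a small $\gamma>0$. The choices of $L$ and $\gamma$ will depend on $\delta$ but not on $w_0$. Call a column $g$ *good* if its violation lies in $[w_0,(1+\gamma)w_0]$ and the pair $G(m)$, $[G(m)\ g]$ satisfies Assumption 4(a),(b) and the relations of Lemma 6. By Theorem 7 and its proof, the deterministic $o(1)$ terms can be chosen so that the probability of having a violation in this interval without being good tends to zero.

Draw independent new columns $g^1,\dots,g^L$, with violations $w_1,\dots,w_L$. Let game $0$ be $G(m)$, and let game $l$ be $[G(m)\ g^l]$. Take $\Lambda_n=L+\log(nN_n)$ in part (a) and $\Lambda_n=L+\log n$ in part (b). We work on the event that all $L$ columns are good.

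For distinct $l,l'\ge1$, the column $g^{l'}$ is independent of $x^l-x^0$, whose norm is $O(n^{-1/3})$. Their inner product exceeds any fixed constant in modulus with probability at most $2e^{-cn^{2/3}}$. Outside a negligible event, $g^{l'}$ therefore violates the solution of game $l$ by $w_{l'}+o(1)$, and

$$W_{ll'}=w_l^2+w_{l'}^2+o(1).$$

Lemma 6 now applies to each pair $(l,l')$. By polarization, outside a negligible event,

$$B=A+o(1),\qquad A=2^{-1/3}\,\mathrm{Id}+(1-2^{-1/3})\,\mathbf 1\mathbf 1^T+O(\gamma)+o(1).\tag{20}$$

The whole family of games thus satisfies Assumption 4. Let $\chi$ depend only on signs and vanish when all signs agree. Theorem 5(i) and Lemma 6 give

$$\frac12\sum_{\iota\ \rm common}\chi(P_\iota)=\Big(\sqrt{\pi/2}\,\langle\chi\rangle+o(1)\Big)\,d(\Omega_0,\Omega_1),\qquad\langle\chi\rangle=\langle\chi\rangle_++\langle\chi\rangle_-.\tag{21}$$

A Gaussian vector with the leading covariance in (20) can be written

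$$\xi^l=\sqrt{1-2^{-1/3}}\,Z_0+2^{-1/6}Z_l,\tag{22}$$

with $Z_0,\dots,Z_L$ independent and standard.

*Part (a).* Let $\chi$ be the fraction of $P^1,\dots,P^L$ that have the less frequent sign. Whether a common constraint lies in $\Omega_l$ is decided by the sign of $P_\iota^l$. Hence, for every basis $\Omega$,

$$\frac1L\sum_{l=1}^Ld(\Omega,\Omega_l)\ge\frac12\sum_{\iota\ \rm common}\chi(P_\iota).$$

Integrating over $P^0$ gives $\langle\chi\rangle=L^{-1}\,\mathbb E\sum_l|\xi^l-\operatorname{med}(\xi)|$, where $\operatorname{med}$ denotes a median. Under (22), this tends to $2^{-1/6}\sqrt{2/\pi}$ as $L\to\infty$. Take $L$ large and $\gamma$ small. By (21), the following event is negligible: all $L$ columns are good, and some basis $\Omega$ satisfies

$$d(\Omega,\Omega_l)<(2^{-1/6}-\delta)\,d(\Omega_0,\Omega_l)\quad\text{for every }l=1,\dots,L.$$

Let $Q(\Omega)$ be the conditional probability, given $G(m)$, that one new column is good and satisfies this inequality. The columns are conditionally independent, so $\mathbb E\max_\Omega Q(\Omega)^L\le e^{-2L\Lambda_n}$ for large $n$. The probability that a new column is good and satisfies the inequality for some $\Omega\in\mathcal C$ is then at most

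$$N_n\,\mathbb E\max_\Omega Q(\Omega)\le N_ne^{-2\Lambda_n}\to0.$$

Finitely many intervals $[w_0,(1+\gamma)w_0]$ cover the event $w>0$ up to arbitrarily small probability. When $w=0$ there is nothing to prove.

*Part (b).* Let $g^1$ be the true new column. Before seeing it, draw $g^2,\dots,g^L$ conditioned on their violations lying in the chosen interval. When $|a-a_*|\le1$, this conditioning has probability bounded below, so events of vanishing probability keep that property.

Let $\Omega^*$ consist of the common constraints that lie in a majority of $\Omega_2,\dots,\Omega_L$. Put $\xi^*=\operatorname{med}(\xi^2,\dots,\xi^L)$, so that the majority sign is the sign of $P^0+\xi^*$. For the indicator $\chi$ that this sign differs from the sign of $P^1$, we get $\langle\chi\rangle=\mathbb E|\xi^1-\xi^*|$. Under (22), this also tends to $2^{-1/6}\sqrt{2/\pi}$. So, apart from an event of vanishing probability,

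$$\tfrac12|\Omega^*\triangle\Omega_1|\le(2^{-1/6}+\delta/2)\,d_{\rm old}$$

whenever $w_1$ lies in the interval.

For $\chi=1_{P^0+\xi^*>0}-1_{P^0>0}$ we have $\langle\chi\rangle=\mathbb E\xi^*=0$. Theorem 5(i), applied to rows and columns separately, gives $|\Omega^*|=n+o(n^{2/3})$. Adding or deleting $o(n^{2/3})$ constraints turns $\Omega^*$ into a basis.

Store one such basis for each interval of a finite cover, and store $\Omega(m)$ for the case $w=0$. Letting $\delta$ and the uncovered probability tend to zero slowly enough keeps the list within size $N_n$. ∎

Part (a) bounds the pivot count of every method that restarts from a list of this size. It covers the iterative shadow vertex method of [1] whenever the stored path has $\exp(o(n^{2/3}))$ vertices, since the $m+1$ possible initial bases of that method can be added to the list.

The exponent $2/3$ in the list size cannot be increased. For large $n$, at most $\exp(n^{2/3}\log^2n)$ bases lie within distance $n^{2/3}\sqrt{\log n}$ of $\Omega(m)$. By Theorem 7, they include $\Omega(m+1)$ with probability tending to one.

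## 7 Case Study: Square Games

For $\alpha=1$ we have $a_*=b_*=0$, $\kappa=c_3=1$ and $c_1=c_2=1/\pi$. The violation $w$ converges in law to $Z^+$, so a new action changes the solution with limiting probability $1/2$. When it does, Theorems 7 and 9 give the following leading terms.

| Quantity | Leading term |
|---|---|
| $\ell_1$ change of the security strategy | $\big(3\pi w^2/(2n)\big)^{1/3}$ |
| Distance from the old optimal basis | $\big(3/(2\pi^2)\big)^{1/3}(nw)^{2/3}\approx0.534\,(nw)^{2/3}$ |
| Distance from the lists of Theorem 9(b) | $2^{-1/6}\big(3/(2\pi^2)\big)^{1/3}(nw)^{2/3}\approx0.475\,(nw)^{2/3}$ |

Precomputation thus saves about $11\%$ of the exchanges, and a slowly growing list already obtains that saving.

## 8 Conclusion and Future Work

In Gaussian games of proportional dimensions, a new action that cuts off the optimum replaces order $n^{2/3}$ active constraints. The best precomputed lists of size $\exp(o(n^{2/3}))$ reduce this distance by the asymptotic factor $2^{-1/6}$, whatever the aspect ratio.

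The upper bound in Theorem 9 concerns the distance between bases. It does not provide a feasible starting vertex, or a pivot rule that finds a shortest sequence of exchanges. The best factor for lists of feasible vertices lies between $2^{-1/6}$ and $1$, and we have not determined it. The density bound also relies on Gaussian payoffs, so the extension to other payoff laws remains open.
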